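\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\bj}{\mathbf j}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\ee}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]

\title{\textbf{Linearizing Pure Prolongations of Two-Input Systems:
A Parity Law and a Complete Characterization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
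\maketitle

\begin{abstract}
Whether a pure prolongation of a two-input control system is static feedback linearizable depends only on the difference of the two prolongation lengths. We determine which sets of integers occur as the set of linearizing differences, for real analytic systems at generic points. They are the finite unions of intervals whose bounded gaps all have odd length and whose gaps of length 1 or 3 have midpoints of one common parity. Each such set is realized by a rational system. As a consequence, for such a system that is not itself linearizable, the number of one-fold prolongations after which linearizability is first reached has a parity independent of the analytic static feedbacks applied along the way, on any common domain of definition. An example shows that the parity law fails with three inputs.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} differential flatness; pure prolongation; feedback linearization; distributions of vector fields; doubly ruled surfaces.

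\section{Introduction}

Chains of integrators placed on the input channels have been used since \cite{CLM} to extend the reach of the static feedback linearization theorem \cite{JR,HSM}. The systems that they linearize are differentially flat \cite{FLMR}. L\'evine \cite{L} calls them \emph{flat by pure prolongation} and studies their minimal prolongations by means of Lie brackets. For two inputs and $n$ states, Sluis and Tilbury \cite{ST} obtained the sharp bound $2n-3$ on the number of integrators needed; see also \cite{FF,BC}.

A second line of work allows static feedbacks before or between the prolongations. The two-input systems linearizable by one or two integrators are characterized in \cite{NR,GKS2}, and $(x,u)$-flat systems are linearized by prolonging a single transformed input in \cite{GKS1}. For two-input control-affine systems, Nicolau, Respondek and Li \cite{NRL} show that flatness is generically equivalent to linearizability by successive one-fold prolongations. Related results appear in \cite{CH}, and in \cite{HGS} for more inputs.

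These works decide whether some prolongation succeeds, or bound or minimize its length. Here we look at all the lengths together. Let
\begin{equation}\label{sys}
\Sigma:\quad \dot x=f(x,u_1,u_2),\qquad x\in\R^n,
\end{equation}
be real analytic, and let $\Sigma^{(\bj)}$, $\bj=(j_1,j_2)$, be its pure prolongation $u_i^{(j_i+1)}=v_i$. The linearizability of $\Sigma^{(\bj)}$ depends only on $j_1-j_2$, so it is recorded by the \emph{linearizing set}
$$L(\Sigma)\triangleq\{j_1-j_2\mid \Sigma^{(\bj)}\text{ is feedback linearizable at generic points}\}\subset\Z .$$
This set need not be an interval. The first example of \cite{L} is linearized by 4 integrators on one input, or by 6 on the other, and in other examples an additional integrator destroys linearizability. We ask: \emph{which subsets of $\Z$ are linearizing sets?} In particular, could the numbers 4 and 6 have been 4 and 5? To our knowledge the question has not been raised before.

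Call \emph{gap} of $L\subset\Z$ a nonempty set of the form $\{d^-+1,\dots,d^+-1\}$ that is disjoint from $L$, with $d^\pm\in L$. Its \emph{length} is its number of elements. We obtain the following results, all for analytic two-input systems at generic points.
\begin{itemize}
\item[1.] \textbf{A parity law} (Theorem~\ref{main}): every gap of $L(\Sigma)$ has odd length, and the midpoint of a gap of length 1 or 3 has the parity of $n-1$.
\item[2.] \textbf{Its converse} (same theorem): every finite union of intervals whose gaps are odd, and whose gaps of length 1 or 3 have midpoints of one parity, is the linearizing set of a rational system. Since $L(\Sigma)$ is always a finite union of intervals, this answers the question.
\item[3.] \textbf{A feedback invariant} (Theorem~\ref{onefold}): if $\Sigma$ is not linearizable, all sequences of one-fold prolongations that are defined on a common open set and stop at their first linearizable system have lengths of the same parity.
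\end{itemize}

Section~\ref{s:rec} recalls the linearizability criterion in a two-index form. Section~\ref{s:gap} analyzes the distributions attached to a gap. The theorems are proved in Section~\ref{s:main} and illustrated in Section~\ref{s:ex}. One long bracket computation is deferred to the appendix.

\section{Recalls on Pure Prolongation and Feedback Linearization}\label{s:rec}

\subsection{Conventions}

We work on the infinite jet space, with coordinates $(x,u,\dot u,\dots)$ and Cartan field
$$C=f\frac{\partial}{\partial x}+\sum_{i,k}u_i^{(k+1)}\frac{\partial}{\partial u_i^{(k)}},$$
and we write $\dot h=Ch$ and $\ad V=[C,V]$.

Functions are meromorphic in finitely many coordinates, on a connected open set that we shrink when necessary. Spans $\langle\cdot\rangle$ and ranks are taken over the field of these functions; shrinking affects neither ranks nor involutivity. Vector fields may be infinite sums, and $\cT$ denotes the space of all of them. A vector field $V$ \emph{kills} $h$ if $Vh=0$. A \emph{distribution} is the annihilator of finitely many 1-forms. It is therefore the pull-back of a distribution in finite dimension, and the Frobenius theorem applies to it.

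We call $\Sigma^{(\bj)}$ \emph{linearizable} if it is equivalent, by diffeomorphism and static feedback, to a Brunovsk\'y form near each point of an open dense set. These points need not be equilibria. We call $\Sigma$ linearizable if $\Sigma^{(0,0)}$ is, which agrees with the usual notion when $\partial f/\partial u$ has rank 2. A \emph{total prolongation} adds the same number of integrators to both inputs.

\subsection{The Two-Index Family of Distributions}

\begin{defn}
A \emph{chain} is a sequence of vector fields $(X_k)_{k\in\Z}$ such that $X_{k+1}=\ad X_k$ and such that each function is killed by $X_k$ for all sufficiently negative $k$. Given two chains $X$ and $Y$, we denote by $G_{a,b}$ the set of all sums $\sum_{k\le a}\phi_kX_k+\sum_{l\le b}\psi_lY_l$.
\end{defn}

Note that $\ad G_{a,b}\subset G_{a+1,b+1}$. The \emph{input chains} are determined by
$$X_{-k}=(-1)^k\frac{\partial}{\partial u_1^{(k)}},\qquad Y_{-k}=(-1)^k\frac{\partial}{\partial u_2^{(k)}},\qquad k\ge0 .$$
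For these chains and $a,b\le0$, the distribution $G_{a,b}$ is involutive of codimension $n-a-b$. The \emph{diagonal} $d$ is the set of pairs $(a,b)$ with $b-a=d$.

\begin{prop}[{\cite{JR,HSM}, \cite[Section 4.2]{L}}]\label{crit}
For the input chains, $\Sigma^{(\bj)}$ is linearizable if and only if $G_{a,b}$ is involutive at every point of the diagonal $j_1-j_2$ and $G_{a,b}=\cT$ for all large $a,b$.
\end{prop}

Indeed, $C$ differs from the drift of $\Sigma^{(\bj)}$ by an element of $G_{-j_1,-j_2}$. Hence $G_{k-j_1,k-j_2}$ is the pull-back of the $k$th linearizability distribution $G_k^{(\bj)}$ of \cite{L}, up to and including the first non involutive one.

The next lemma is in the spirit of \cite{ST}.

\begin{lem}\label{finite}
$L(\Sigma)$ is a finite union of intervals of $\Z$, bounded or not.
\end{lem}
\begin{proof}
For $l\ge1$, $Y_l$ is a combination of the $\partial/\partial x_i$ with coefficients depending on $x,u,\dots,u^{(l-1)}$. Thus $G_{a,b}=G_{a,n}$ for $b\ge n$. If $b\le n$ and $a\le-n$, the $X_k$ with $k\le a$ commute with the $Y_l$ with $l\le b$, so the involutivity of $G_{a,b}$ does not depend on $a$. For every $d\ge2n$, involutivity along the diagonal $d$ therefore amounts to that of all the $G_{-n,b}$ and all the $G_{a,n}$. This condition does not involve $d$. The case $d\le-2n$ is symmetric.
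\end{proof}

\section{The Distributions Attached to a Gap}\label{s:gap}

In this section we fix a gap $\{d^-+1,\dots,d^+-1\}$ of $L(\Sigma)$. The \emph{strip} is the union of the diagonals $d^-,\dots,d^+$.

\subsection{Commuting Chains}

\begin{lem}\label{commute}
There are chains $X,Y$ with $[X_k,X_l]=[Y_k,Y_l]=0$ for all $k,l$, which give the same $G_{a,b}$ as the input chains in the strip, and involutive distributions $G_{a,b}$ outside it.
\end{lem}
\begin{proof}
Let $z_1,z_2$ be linearizing outputs for $d^-$. Their derivatives are local coordinates. For suitable integers $r_i$, the distribution $G_{k,k+d^-}$ is generated by the fields $W^i_l$ with $l\le k$, where
$$W^i_l=(-1)^l\,\partial/\partial z_i^{(r_i-l)}\quad(l\le r_i),\qquad W^i_l=0\quad(l>r_i).$$
The $W^i$ are chains. For very negative $k$, the quotient $G_{k,k+d^-}/G_{k-1,k+d^-}$ is a line, so
$$W^i_k\equiv\phi_iX_k \mod G_{k-1,k+d^-}.$$
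Applying $\ad$ shows that this holds for all $k$ with the same $\phi_i$. One of the $\phi_i$, say $\phi_1$, is nonzero.

Replacing $X$ by $W^1$ is then a triangular change of generators, which preserves $G_{a,b}$ for $b-a\ge d^-$. For $b-a<d^-$, the new $G_{a,b}$ is generated by $G_{b-d^-,b}$ and the $W^1_k$ with $k\le a$. These are coordinate fields, so it is involutive. The same replacement for $Y$, made with $d^+$, preserves $G_{a,b}$ for $b-a\le d^+$ and completes the proof.
\end{proof}

We use these chains from now on and set $B_{k,l}\triangleq[X_k,Y_l]$. Then $G_{a,b}$ is involutive if and only if it contains $B_{k,l}$ for all $k\le a$, $l\le b$. Moreover,
\begin{equation}\label{leib}
\ad B_{k,l}=B_{k+1,l}+B_{k,l+1},\qquad [X_j,B_{k,l}]=[X_k,B_{j,l}].
\end{equation}
We shall often use that an $\ad$-invariant distribution containing some $G_{a,b}$ equals $\cT$.

\begin{lem}\label{codim}
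If $(a,b)$ is in the strip and $X_a,Y_b$ are independent modulo $G_{a-1,b-1}$, then $\codim G_{a,b}=n-a-b$.
\end{lem}
\begin{proof}
A dependence at a lower point of the same diagonal would be carried up to $(a,b)$ by $\ad$. So the codimension grows by 2 at each step down the diagonal, and the formula holds once $a,b\le0$.
\end{proof}

\subsection{Runs}

Call $(a,b)$ \emph{bad} if $G_{a,b}$ is not involutive. Bad points exist, they all lie in the interior of the strip, and none has $a,b\le0$. Hence $a+b$ has a minimum $c$ on them. Put
$$N\triangleq n-c .$$
Let $(a,b)$ be bad with $a+b=c$. Since $G_{a-1,b}$ and $G_{a,b-1}$ are involutive, we have $B_{a,b}\notin G_{a,b}$, $X_a\notin G_{a-1,b}$ and $Y_b\notin G_{a,b-1}$. By Lemma~\ref{codim}, $\codim G_{a,b}=N\ge1$. We set
$$E_{a,b}\triangleq G_{a,b}+\langle B_{a,b}\rangle .$$

For any $(a,b)$ with $a+b=c$, \eqref{leib} gives
\begin{equation}\label{link}
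B_{a,b}+B_{a+1,b-1}=\ad B_{a,b-1}\in G_{a+1,b}.
\end{equation}

\begin{defn}
The points $(a,b)$ and $(a+1,b-1)$ of the line $a+b=c$ are \emph{linked} if the two brackets on the left of \eqref{link} do not belong to $G_{a+1,b}$. Both points are then bad. A \emph{run} is a maximal sequence of successively linked bad points of this line, ordered by increasing $a$. It may consist of a single point.
\end{defn}

For a linked pair we have $X_{a+1}\notin G_{a,b}$, since otherwise $B_{a+1,b-1}\in[G_{a,b},Y_{b-1}]\subset G_{a,b}$. Therefore
\begin{equation}\label{linkcodim}
\codim G_{a+1,b}=N-1\ge1\qquad\text{for a linked pair.}
\end{equation}

At the first point $(a,b)$ of a run, $E_{a,b}=G_{a,b+1}$. At its last point $(a',b')$, $E_{a',b'}=G_{a'+1,b'}$. The diagonals through $(a,b+1)$ and $(a'+1,b')$ are said to \emph{border} the run. They lie in the strip, and they differ by $2r$ if the run has $r$ points. The parity law will come from the following statement.

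\begin{prop}\label{border}
Either the diagonals bordering a run are $d^+$ and $d^-$, or $N=2$ and $E_{a,b}$ is non involutive at both ends of the run.
\end{prop}

The rest of the section is devoted to its proof.

\subsection{The First Point of a Run}\label{s:first}

Shift the indices of the two chains so that the run begins at $(1,0)$. Then $G_{a,b}$ is involutive for $a+b\le0$, and
\begin{equation}\label{beta}
B_{1,0}\equiv\beta Y_1\mod G_{1,0},\qquad\beta\ne0 .
\end{equation}
Put $F_k\triangleq G_{k,k}$. If every $F_k$ is involutive, this bordering diagonal belongs to $L(\Sigma)$ and hence equals $d^+$. \emph{Assume this is not so}, and let $F_{K+1}$, with $K\ge0$, be the first non involutive $F_k$.

\begin{lem}\label{table:lem}
For $i\ge0$ and $1\le k\le K+1+i$,
\begin{equation}\label{table}
B_{k,-i}\equiv(-1)^i\binom{k-1}{i}\beta\,Y_{k-i}\mod G_{k,k-i-1}.
\end{equation}
Moreover, $[F_K,F_{K+1}]\subset F_{K+1}$.
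\end{lem}
\begin{proof}
For $k=1$, \eqref{table} follows from \eqref{beta} and the involutivity of $G_{1,-i}$ for $i\ge1$. Proceed by induction on $k$, using $B_{k+1,-i}=\ad B_{k,-i}-B_{k,1-i}$. For $i\ge1$ this is Pascal's rule. For $i=0$ we use $B_{k,1}\in F_k$, which holds for $1\le k\le K$.

By \eqref{leib}, $F_{K+1}$ contains $B_{K+1,l}$ and $B_{l,K+1}$ for $l<K$, as well as the sum $B_{K+1,K}+B_{K,K+1}$. If $K=0$, it contains $B_{1,0}$ by \eqref{beta}, and we are done. If $K\ge1$, insert \eqref{table} in the identity $[X_K,B_{K+1,0}]=[X_{K+1},B_{K,0}]$. This gives $\beta B_{K,K+1}\equiv\beta B_{K+1,K}$ modulo $F_{K+1}$, so both brackets lie in $F_{K+1}$.
\end{proof}

Consequently $B\triangleq B_{K+1,K+1}$ does not belong to $F_{K+1}$, and $X_{K+1},Y_{K+1}$ are independent modulo $F_K$. For a distribution $E$, let
$$\Ch E\triangleq\{V\in E\mid[V,E]\subset E\}$$
be its characteristic distribution. It is closed under brackets.

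\begin{lem}\label{contact}
If $B\in G_{K+2,K+1}$, then $\codim F_{K+1}=1$.
\end{lem}
\begin{proof}
Let $E=F_{K+1}+[F_{K+1},F_{K+1}]=F_{K+1}+\langle B\rangle$. By hypothesis, $E=G_{K+2,K+1}$. Lemma~\ref{table:lem} and the Jacobi identity give $F_K\subset\Ch E$, so $B_{K+2,0}\in E$. On the other hand,
$$B_{K+2,0}=\ad B_{K+1,0}-B_{K+1,1}\equiv\beta Y_{K+2}\mod E .$$
Hence $E=F_{K+2}$.

Next, $X_{K+1}\in\Ch E$ because it commutes with $X_{K+2}$. Thus $B_{K+1,0}\in\Ch E$, and $Y_{K+1}\in\Ch E$ by \eqref{table}. It follows that
$$\ad B=[X_{K+2},Y_{K+1}]+[X_{K+1},Y_{K+2}]\in E .$$
So $E$ is $\ad$-invariant, and $E=\cT$.
\end{proof}

\begin{lem}\label{Kzero}
We have $K=0$ and $N=2$.
\end{lem}
\begin{proof}
The case $K\ge1$ is excluded in Appendix~\ref{app}. Let $K=0$, and reduce the identity $[X_1,B_{2,-1}]=[X_2,B_{1,-1}]$ modulo $G_{2,1}$ by means of \eqref{table}. The left side gives $-\beta B$. The right side gives $0$, since $B_{1,-1}\in G_{1,-1}$ and $B_{2,l}\in G_{2,1}$ for $l\le-1$. By Lemma~\ref{contact}, $F_1$ has codimension 1. As $Y_1\notin G_{1,0}$, we get $N=2$.
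\end{proof}

\subsection{Runs of Codimension Two}

Let $N=2$. We say that a point $(a,b)$ of a run has property (P) if
$$E_{a,b}\text{ is not involutive}\qquad\text{and}\qquad\ad(\Ch E_{a,b})\subset E_{a,b}.$$
The next proof rests on the ruled-manifold observation of Sluis and Rouchon \cite{S,R}, applied on both sides of the gap.

\begin{lem}\label{quadric}
If one of two linked points has property {\rm(P)}, so does the other.
\end{lem}
\begin{proof}
Shift the indices so that the points are $(0,1)$ and $(1,0)$. The involutive distribution $F_0$ has codimension 3; let $z\in\R^3$ be its first integrals. Complete $z$ by a first integral $v_1$ of $G_{-1,0}$ and a first integral $v_2$ of $G_{0,-1}$. Then $(z,v_1,v_2)$ is a complete set of first integrals of $F_{-1}$, and hence $\dot z=g(z,v_1,v_2)$.

The vectors $X_1z=-X_0\dot z$ and $Y_1z=-Y_0\dot z$ are nonzero multiples of $g_{v_1}$ and $g_{v_2}$. From $[X_0,X_1]=[Y_0,Y_1]=0$ we get that $g_{v_iv_i}$ is parallel to $g_{v_i}$ for $i=1,2$. By \eqref{linkcodim} and $B_{1,0}\notin F_1$, the vectors $g_{v_1},g_{v_2},g_{v_1v_2}$ are independent. Thus $v\mapsto g(z,v)$ is a non planar surface whose two families of coordinate curves are straight lines. Such a surface is a piece of a hyperbolic paraboloid or of a hyperboloid of one sheet \cite[\S3]{HC}. Furthermore,
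$$E_{1,0}=\{V\mid Vz\in\langle g_{v_1},g_{v_1v_2}\rangle\},\qquad
E_{0,1}=\{V\mid Vz\in\langle g_{v_2},g_{v_1v_2}\rangle\}.$$

For a paraboloid, these two planes are the director planes and depend on $z$ only. Then $F_0$ is characteristic for both distributions. Neither contains both $X_1$ and $Y_1$, so neither point has property (P).

For a hyperboloid, write its equation as $h_z(\dot z-o,\dot z-o)=1$, where $h$ is a Lorentz metric and $o$ a vector field on the $z$-space. Let $\mathcal N$ be the connected 4-manifold of pairs $(z,\ell)$ with $\ell$ a null line of $h_z$. Let $\hat E$ be the distribution of tangent vectors to $\mathcal N$ whose projection lies in $\ell^\perp$, and let $\hat o$ be a lift of $o$ to $\mathcal N$.

Each family of rulings is parametrized by its direction $\ell$, which is null, and the ruling with direction $\ell$ lies in $o+\ell^\perp$. The two families therefore define two submersions from the jet space to $\mathcal N$. They pull $\hat E$ back to $E_{1,0}$ and to $E_{0,1}$ respectively, and both send $C$ to $\hat o$ modulo $\hat E$. For characteristic $V$, the class of $[C,V]$ modulo $E_{a,b}$ depends only on the class of $C$. So, at either point, (P) says that $\hat E$ is not involutive and $[\hat o,\Ch\hat E]\subset\hat E$. By analyticity this holds on one open subset of $\mathcal N$ if and only if it holds on any other.
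\end{proof}

\begin{proof}[Proof of Proposition~\ref{border}]
Suppose that the diagonal bordering the first point is not $d^+$, and use the indices of Section~\ref{s:first}. By Lemma~\ref{Kzero}, $N=2$ and $E_{1,0}=F_1$ is not involutive. By Lemma~\ref{table:lem}, $\Ch F_1=F_0$, so the first point has property (P). By Lemma~\ref{quadric}, the last point has it too. The argument for the other bordering diagonal is obtained by exchanging $X$ and $Y$.
\end{proof}

\section{Linearizing Sets}\label{s:main}

\subsection{Necessary and Sufficient Conditions}

\begin{thm}\label{main}
A set $L\subset\Z$ is the linearizing set of a real analytic two-input system if and only if
\begin{itemize}
\item[(i)] $L$ is a finite union of intervals, bounded or not;
\item[(ii)] every gap of $L$ has odd length;
\item[(iii)] the midpoints of the gaps of length $1$ or $3$ all have the same parity.
\end{itemize}
The system can then be chosen rational. For a system with $n$ states, the parity in {\rm(iii)} is that of $n-1$.
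\end{thm}

\begin{proof}[Proof of necessity]
Condition (i) is Lemma~\ref{finite}. Fix a gap and use the notation of Section~\ref{s:gap}.

\emph{Condition} (ii). If some run is bordered by $d^\pm$, then $d^+-d^-=2r$ and the gap has odd length. By Proposition~\ref{border}, it remains to treat the case $N=2$.

Suppose that $d^+-d^-$ is odd. Then one of $d^+-1$ and $d^-+1$ has the parity of $n$; by symmetry, let it be $d^+-1$. Let $(a,b)$ be the lowest bad point of that diagonal. Both $G_{a-1,b}$ and $G_{a-1,b-1}$ are involutive. By \eqref{leib}, $G_{a,b}$ then contains every $B_{k,l}$ with $k\le a$, $l\le b$, other than $B_{a,b}$. Hence $G_{a-1,b-1}\subset\Ch G_{a,b}$, which forces $X_a,Y_b$ to be independent modulo $G_{a-1,b-1}$.

By Lemma~\ref{codim}, the even number $n-a-b$ is positive. So $a+b\le n-2=c$, and thus $a+b=c$. Since $G_{a,b+1}$ lies on the diagonal $d^+$, it is involutive and contains $B_{a,b}$. Thus a run begins at $(a,b)$, and $E_{a,b}=G_{a,b+1}$ is involutive. By Proposition~\ref{border} this run is bordered by $d^\pm$, which contradicts the assumption on $d^+-d^-$.

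\emph{Condition} (iii). Let the gap have length 1 or 3. A run then has $r\le2$ points. Shift the indices so that it begins at $(1,0)$.

If $r=1$, then $E=E_{1,0}$ equals both $G_{1,1}$ and $G_{2,0}$, and hence also $G_{2,1}$. We have
$$B_{1,1}\in[X_1,G_{2,0}]\subset E,\qquad B_{2,0}\in[G_{1,1},Y_0]\subset E .$$
So $\ad B_{1,0}\in E$, and $E$ is $\ad$-invariant. Thus $N=1$. By Proposition~\ref{border} the gap has length 1, and its only element has the parity of $c=n-1$.

If $r=2$, the gap has length 3 and the bordering diagonals are $d^\pm$. In particular $G_{1,1}$ and $G_{3,-1}$ are involutive. Besides \eqref{beta}, we have $B_{2,-1}\equiv\beta'X_3$ modulo $G_{2,-1}$, with $\beta'\ne0$. By \eqref{link}, $\beta Y_1+\beta'X_3\in G_{2,0}$. Hence $G_{2,1}=G_{3,0}=G_{3,1}$; call this distribution $W$. Applying $\ad$ gives $\beta Y_2+\beta'X_4\in W$. Also, modulo $W$,
$$\beta Y_2\equiv\ad B_{1,0}-B_{1,1}=B_{2,0}=\ad B_{2,-1}-B_{3,-1}\equiv\beta'X_4 .$$
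Therefore $Y_2\in W$, so $W$ is $\ad$-invariant and $\codim G_{2,0}\le1$. By \eqref{linkcodim}, $N=2$. The midpoint of the gap has the parity of $c+1=n-1$.
\end{proof}

\begin{cor}\label{twosides}
Let $\Sigma$ be an analytic two-input system that is not linearizable, and suppose that it can be linearized by prolonging either input alone. Then the two minimal numbers of integrators have the same parity.
\end{cor}

\subsection{Construction of Systems with a Prescribed Linearizing Set}

All systems in this subsection are rational, with $\partial f/\partial u$ of rank 2. Let $\Sigma[d]$ be obtained by adding $d$ integrators to $u_1$ if $d\ge0$, and $-d$ integrators to $u_2$ if $d<0$. Write $\Sigma\sim\Lambda$ if some total prolongations of $\Sigma$ and $\Lambda$ are equivalent by a birational change of state and a birational static feedback. Then $\Sigma[d][e]\sim\Sigma[d+e]$.

An \emph{input function} is one component of a birational change of input. Up to static feedback, the result of prolonging it does not depend on the other component. Two input functions are \emph{independent} if their differentials are independent modulo those of the state.

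\begin{lem}[Grafting]\label{graft}
Let $\Sigma[d]\sim\Lambda$, and let $h_0,h_1$ be independent input functions of $\Lambda$. For at least one $\ee\in\{0,1\}$ there is a rational system $\tilde\Sigma$ with the following properties: $\tilde\Sigma[e]\sim\Sigma[e]$ for all $e\le d$, and for all $s\ge0$, $\tilde\Sigma[d+s]$ is $\sim$ to the system obtained from $\Lambda$ by adding $s$ integrators to $h_\ee$.
\end{lem}
\begin{proof}
We may assume $d=0$. Identify a total prolongation of $\Sigma$ with one of $\Lambda$, and prolong totally once more. The appropriate derivatives $u_2^{(i)},h_0^{(k)},h_1^{(k)}$ are then affine functions of the common input. The last two are independent, so some $h_\ee^{(k)}$ is independent of $u_2^{(i)}$. Take $(h_\ee^{(k)},u_2^{(i)})$ as the input of $\tilde\Sigma$.
\end{proof}

Let $A$ be the system $\dot y_1=u_1$, $\dot y_2=u_2$, and let $A'$ be the system $\ddot y_1=u_1$, $\dot y_2=u_2$. Six kinds of grafts will be used.

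\begin{itemize}
\item[(G1)] On $A$, take $h_\ee=u_1+\ee u_2$. One integrator gives a system $\sim A'$, and any number of integrators gives a controllable linear system.

\item[(G2)] On $A'$, take $h_\ee=u_2+\ee u_1$. One integrator gives a system $\sim A$, and any number of integrators gives a controllable linear system.

\item[(G3)] On $A$ or $A'$, take $h_\ee=u_1+(u_2+\ee)^2$. After any positive number of integrators the set of admissible velocities is not affine, so the system is not linearizable.

\item[(G4)] On $A$, take $h=h_\ee=(u_2-\ee)/u_1$. One integrator gives $\dot y_2=h\dot y_1+\ee$, whose control distribution is a contact structure. Two integrators give a system $\sim A$, with outputs $h$ and $y_2-hy_1$. This produces a gap of length 1.

\item[(G5)] Consider the \emph{paraboloid}
$$\Pi:\quad\dot x=(u_1,\;u_2,\;u_1u_2),$$
which satisfies $\Pi[d]\sim\Pi[-d]$. The system $\Pi[0]$ is not affine, and $\Pi[-1]$ has a non involutive control distribution. The system $\Pi[-2]$ is $\sim A'$, with outputs $x_2$ and $y=x_3-u_2x_1$, since $\dot y=-\dot u_2x_1$.

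The symmetry $y\mapsto y+x_2$ of $\Pi[-2]$ replaces $x_1$ by $x_1-u_2/\dot u_2$. The symmetry $(x_1,x_3)\mapsto(x_1+u_2,\;x_3+u_2^2/2)$ of $\Pi[-1]$ replaces $u_1$ by $u_1+\dot u_2$. In both cases $u_1$ and its image are independent input functions with equivalent prolongations.

Starting from $A'$, we can therefore graft so as to run through $\Pi[-1],\Pi[0],\Pi[1]$. Since $\Pi[1]\sim\Pi[-1]$, we can graft again to repeat $\Pi[0],\Pi[1]$ any number of times, and then go on to $\Pi[2]\sim A'$. This produces every gap of odd length $\ge3$, with $A'$ at both ends.

\item[(G6)] Consider the \emph{hyperboloid}
$$H_\ee:\quad\dot x=\frac{(1,\;u_1+u_2,\;u_1u_2)}{u_1-u_2}+(0,0,\ee),\qquad\ee\in\R .$$
Exchanging the inputs and changing $x$ into $-x$ shows that $H_\ee[d]\sim H_{-\ee}[-d]$. Put
$$p=u_2,\quad\xi_0=x_3-px_2+p^2x_1,\quad\xi_1=2px_1-x_2,\quad\xi_2=2x_1 .$$
Then $H_\ee[-1]$ reads
\begin{equation}\label{engel}
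\dot\xi_0=\xi_1\dot p+\ee,\qquad\dot\xi_1=\xi_2\dot p-1,\qquad\dot\xi_2=2/(u_1-p).
\end{equation}
None of $H_\ee[0]$, $H_\ee[-1]$, $H_\ee[-2]$ is linearizable. The first is not affine, the second has a non involutive control distribution, and the third is a total prolongation of $\dot\xi_0=\xi_1\dot p+\ee$.

On the other hand, $H_\ee[-3]$ is the Brunovsk\'y form with indices $(3,3)$ and outputs $(p,\xi_0)$, so it is $\sim A$. On this form, $\dot\xi_2$ equals $(\xi_0^{(3)}-\xi_1p^{(3)})/\dot p^2$ plus a function of the state, where $\xi_1=(\dot\xi_0-\ee)/\dot p$. The values $\ee=0$ and $\ee=1$ thus give independent input functions. On $H_\ee[-1]$, the symmetry $\xi\mapsto\xi+(p^3,3p^2,6p)$ sends $\dot\xi_2$ to the independent input function $\dot\xi_2+6\dot p$.

We graft as in (G5), now using $H_\ee[1]\sim H_{-\ee}[-1]$. This produces every gap of odd length $\ge5$, with $A$ at both ends.
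\end{itemize}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
The empty set is realized by $\dot x=(u_1,u_2,u_1^2+u_2^2)$. Let $L\ne\emptyset$ satisfy (i)--(iii). Assign the type $A'$ to the elements of $L$ that have the parity occurring in (iii), and the type $A$ to the others. If there is no gap of length 1 or 3, choose this parity arbitrarily. Consecutive integers in $L$ then have different types, and by (ii) the two ends of a gap have the same type. That type is $A$ for a gap of length 1 and $A'$ for a gap of length 3.

By (i), there is $d_0\in L$ such that $L\cap(-\infty,d_0]$ is either $(-\infty,d_0]$ or $\{d_0\}$. Let $\Lambda\in\{A,A'\}$ be the type of $d_0$; in the second case, replace its second input by $u_2+u_1^2$. Then $\Lambda[-d_0]$ has the required linearizing set up to $d_0$, and the required type at $d_0$.

Now move to the right. Use (G1) and (G2) between consecutive integers of $L$, and (G4), (G5) or (G6) across the gaps. By Lemma~\ref{graft}, no step alters what has already been built. After finitely many steps we reach $d_1\in L$ such that $L\cap[d_1,\infty)$ is $[d_1,\infty)$ or $\{d_1\}$. We finish with (G1) or (G2) in the first case and with (G3) in the second.
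\end{proof}

\subsection{Successive One-Fold Prolongations}

A \emph{one-fold prolongation} consists of a local invertible analytic static feedback followed by the addition of one integrator to one input. A \emph{linearizing sequence of length $s$} is a sequence $\Sigma=\Sigma_0,\dots,\Sigma_s$ of successive one-fold prolongations in which $\Sigma_s$ is the only linearizable system. Each $\Sigma_i$ provides coordinates on an open subset of the jet space of $\Sigma$.

\begin{thm}\label{onefold}
Let $\Sigma$ be an analytic two-input system that is not linearizable. Any two linearizing sequences of $\Sigma$ that are defined on a common nonempty open subset of its jet space have lengths of the same parity.
\end{thm}

The proof merges several one-fold prolongations into the prolongation of a single input, as is done for a given flat output in \cite{GKS1,NRL}. The adjacency relation used below imitates that of lattices in the tree of $SL_2$ \cite{Se}.

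\begin{proof}
To each system of the two sequences attach the filtration $V_k=\langle dx,du,\dots,du^{(k)}\rangle$, written in its own state and input. We consider filtrations for large $k$ and up to a shift of $k$. For large $k$:
\begin{itemize}
\item $V_k$ has corank 2 in $V_{k+1}$;
\item $V_{k+1}$ is spanned by $V_k$ and its time derivatives;
\item $dh\in V_k$ if and only if $d\dot h\in V_{k+1}$.
\end{itemize}
The filtration determines the system up to total prolongation and static feedback, and so it determines whether the system is linearizable. Call $V$ and $V'$ \emph{adjacent} if, after a shift, $V_k\subsetneq V'_k\subsetneq V_{k+1}$ for large $k$. This relation is symmetric, and one-fold prolongations produce adjacent filtrations.

Suppose that the two lengths have different parities. Following one sequence backwards and then the other gives a walk $V^0,\dots,V^t$ of adjacent filtrations, with $t\ge3$ odd, in which only the two ends are linearizable. Whenever $V^{i-1}=V^{i+1}$, these are interior terms, and we may delete $V^i$ and $V^{i+1}$ without losing any of these properties. So we assume that this never happens.

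Normalize the shifts so that $V^i_k\subsetneq V^{i+1}_k\subsetneq V^i_{k+1}$. For $0<i<t$, the spaces $V^{i-1}_{k+1}$ and $V^{i+1}_k$ lie strictly between $V^i_k$ and $V^i_{k+1}$. They are distinct, because equality for one large $k$ would imply equality for all larger $k$. Hence
\begin{equation}\label{meet}
V^{i-1}_{k+1}\cap V^{i+1}_k=V^i_k .
\end{equation}
Fix a large $k$ and a function $h$ with $dh\in V^t_{k-t+1}\setminus V^{t-1}_{k-t+1}$. Descending induction with \eqref{meet} gives $dh\in V^i_{k-i+1}\setminus V^{i-1}_{k-i+1}$ for $1\le i\le t$. Differentiating $i-1$ times, we get $dh^{(i-1)}\in V^i_k\setminus V^{i-1}_k$, and therefore
$$V^i_k=V^0_k+\langle dh,\dots,dh^{(i-1)}\rangle .$$
Consider the system whose state has differentials spanning $V^0_k$ and whose first input is $h$. Adding $i$ integrators to $h$ gives the filtration $V^i$. The linearizing set of this system thus has the gap $\{1,\dots,t-1\}$, which has even length. This contradicts Theorem~\ref{main}.
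\end{proof}

\section{Examples}\label{s:ex}

\subsection{The First Example of \cite{L}}

The system $x_1^{(3)}=u_1$, $\ddot x_2=u_2$, $\dot x_3=u_1u_2$ is linearized in \cite[Section 5.1]{L} by 4 integrators on $u_1$ or by 6 on $u_2$. By Corollary~\ref{twosides}, no analytic two-input system has minimal lengths 4 and 5. By Theorem~\ref{onefold}, no choice of static feedbacks makes this system linearizable for the first time after an odd number of one-fold prolongations.

\subsection{Small Gaps}

The system $\dot x_1=u_1$, $\dot x_2=u_1u_2$ has the linearizing set $\Z\setminus\{-1\}$, as in (G4). It is linearizable, it stops being so with one integrator on $u_2$, and it is linearizable again with two. By Theorem~\ref{main}, the set $\Z\setminus\{0,2\}$ also occurs. The set $\Z\setminus\{0,1\}$ is excluded by (ii), and $\Z\setminus\{0,3\}$ by (iii).

\subsection{An Example with Three Inputs}

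Consider
$$\ddot y_1=u_2,\qquad\dot y_2=u_3,\qquad\ddot y_3=u_1u_2+y_2,$$
and add $j$ integrators to $u_1$. For $j=0$ the system is linearizable where $u_2\ne0$. For $j\ge1$, the distribution $G_k^{(j,0,0)}$ of \cite{L}, $1\le k\le j$, is spanned by $\partial_{u_2}$, $\partial_{u_3}$, the fields $\partial/\partial u_1^{(i)}$ with $j-k\le i\le j$, and $\mathcal V_k$, where
$$\mathcal V_1=\langle\partial_{\dot y_1}+u_1\partial_{\dot y_3},\ \partial_{y_2}\rangle,\qquad
\mathcal V_2=\langle\partial_{\dot y_1},\ \partial_{y_2},\ \partial_{\dot y_3},\ \partial_{y_1}+u_1\partial_{y_3}\rangle,$$
and $\mathcal V_3$ contains all five state directions. For $j=1$ and $j=2$, the distribution with $k=j$ contains $\partial_{u_1}$ and is not involutive. For $j=3$ all the distributions are involutive. Linearizability is thus lost exactly for $j=1,2$ among $j=0,\dots,3$, which is a gap of even length.

\section{Concluding Remarks}

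Theorem~\ref{main} lists all the ways in which linearizability can be lost and regained under pure prolongation of an analytic two-input system, at generic points. Its parity condition persists when static feedbacks are allowed, and it attaches an element of $\Z/2\Z$ to each non linearizable system that admits a linearizing sequence near a generic point. We have not given a formula for this invariant in terms of the vector fields alone. Singular points, and the characterization of linearizing sets for three or more inputs, are not treated here.

\begin{appendices}
\section{Exclusion of the Case $K\ge1$}\label{app}

We keep the notation of Section~\ref{s:first}, assume $K\ge1$, and derive a contradiction. Only Lemmas~\ref{table:lem} and~\ref{contact} and the relations $[X_k,X_l]=0$ are used. The original coordinates play no further role, so we now denote by $x=(x_1,\dots,x_{n'})$ a complete set of first integrals of $F_K$.

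\subsection{Notation}

By Lemma~\ref{table:lem}, $F_{K+1}$ projects onto a non involutive distribution $\cD$ of rank 2 on the $x$-space. Choose $x$ so that $dx_1,dx_2$ are independent on $\cD$, and let $f_1,f_2$ be the dual basis of $\cD$. For $V\in F_K$ we have $V\dot x=-(\ad V)x\in\cD$. Hence
$$\dot x=f_0(x)+\dot x_1f_1(x)+\dot x_2f_2(x).$$
Moreover, $F_{K-s}$ kills $x^{(s)}$, and
\begin{equation}\label{shift}
X_{K+1-s}\,x^{(s)}=(-1)^sX_{K+1}x,\qquad Y_{K+1-s}\,x^{(s)}=(-1)^sY_{K+1}x .
\end{equation}
The function $\alpha=X_{K+1}x_1$ is nonzero. Otherwise both $X_{K+1}x$ and $B_{K+1,0}x=-Y_0X_{K+1}x$ would be multiples of $f_2$, contrary to \eqref{table}. Put
$$v=\dot x_1,\qquad T=X_{K+1}/\alpha,\qquad\partial=-X_K/\alpha,\qquad D=C-vT,\qquad S=[D,T],$$
and write $h'=Th$. We have $Tx_1=1$ and $Dx_1=Sx_1=0$. Since $\langle T,S\rangle=\langle X_{K+1},X_{K+2}\rangle$ is involutive, it follows that
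\begin{equation}\label{mu}
[T,S]=\mu S\quad\text{for some function }\mu .
\end{equation}

Let $\cA$ be the field of functions killed by all $X_k$ with $k\le K$. It contains $x$ and $\alpha$, and it is stable under $T$. It is also stable under $D$, because $\partial v=1$ and $\partial\dot h=h'$ for $h\in\cA$. Since $\partial v=1$, the function $v$ is transcendental over $\cA$. The following functions belong to $\cA$:
$$p=x_2',\qquad\kappa=p',\qquad w=Dx_2=\dot x_2-pv,\qquad\pi=Dp,\qquad\chi=Dw .$$
We also set
\begin{equation}\label{zeta}
\zeta=\ddot x_2-p\dot v=\chi+(w'+\pi)v+\kappa v^2,\qquad q=\partial\zeta=w'+\pi+2\kappa v .
\end{equation}

\subsection{Orders}

The field $[Y_{-i},T]$ kills $x_1$. So \eqref{table} gives
\begin{equation}\label{YT}
[Y_{-i},T]\equiv(-1)^{i+1}\binom Ki\frac\beta\alpha\,Y_{K+1-i},
\end{equation}
modulo $G_{K,K-i}$ if $i\ge1$, and modulo $G_{K+1,K}$ if $i=0$. Consider the forms
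$$\eta_0=dx_2-p\,dx_1,\qquad\eta_1=d\dot x_2-p\,dv,\qquad\eta_2=d\ddot x_2-p\,d\dot v-q\,dv .$$
By \eqref{shift}, they annihilate $G_{K+1,K}$, $G_{K,K-1}$ and $G_{K,K-2}$ respectively, and
$$\eta_s(Y_{K+1-s})=(-1)^s\eta_0(Y_{K+1})\ne0 .$$
From $Y_{-i}p=\eta_0([Y_{-i},T])$ we get $Y_{-i}p=0$ for $i\ge1$, and $Y_0p=-(\beta/\alpha)\,\eta_0(Y_{K+1})\ne0$.

Put $Z_i=(-1)^iY_{-i}/(Y_0p)$ for $i\ge0$. We say that $h$ has \emph{order} $\le i$ if $Z_jh=0$ for all $j>i$. In that case $\dot h$ has order $\le i+1$ and $Z_{i+1}\dot h=Z_ih$. All the $Z_i$ kill $x$ and $\dot x$, and also $\ddot x$ if $K\ge2$. The functions $p$ and $w$ have order $\le0$, with $Z_0p=1$ and $Z_0w=-v$.

Define
\begin{equation}\label{Phis}
\Phi_1=\eta_1(T)=w'+\kappa v,\qquad\Phi_2=\eta_2(T)=T\zeta-q\,Tv+\kappa\dot v,
\end{equation}
where $\Phi_2$ is used only when $K\ge2$. For $i\ge1$ we have $Y_{-i}\Phi_1=\eta_1([Y_{-i},T])$. By \eqref{YT}, $\Phi_1$ has order $\le1$, and so does $q=\Phi_1+\dot p$. For $i\ge2$ we then have $Y_{-i}\Phi_2=\eta_2([Y_{-i},T])$, so $\Phi_2$ has order $\le2$. The same formulas give
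\begin{equation}\label{symb}
Z_1\Phi_1=-K,\qquad Z_1q=1-K,\qquad Z_2\Phi_2=\binom K2 .
\end{equation}
Let $\cA_i$ be the field of elements of $\cA$ of order $\le i$.

\begin{lem}\label{count}
{\rm(a)} $\cA_i$ contains at most $n'+2i+2$ independent functions, and $\cA_0$ consists of the functions of $(x,p,w)$.

{\rm(b)} A function of order $\le0$ that is killed by all $X_k$ with $k<K$ is a function of $(x,p,w,v,\zeta)$. If $K=1$, it is a function of $(x,p,w,v)$.
\end{lem}
\begin{proof}
Let $k\in\{K-1,K\}$, and let $\mathfrak h$ be the space of vector fields that kill all the functions killed by $G_{k,-i-1}$. It is closed under brackets, so it contains $B_{j,-i-1}$ for $i+2\le j\le k$. By \eqref{table}, the leading terms of these brackets are nonzero multiples of $Y_1,\dots,Y_{k-i-1}$. Hence $F_k$ is spanned, modulo $\mathfrak h$, by $Y_{-i},\dots,Y_0$ and at most $\min(i+1,k)$ further fields. The number of independent functions killed by $G_{k,-i-1}$ is thus at most
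$$\codim F_k+i+1+\min(i+1,k),$$
where $\codim F_K=n'$ and $\codim F_{K-1}=n'+2$. For $i=0$, the functions listed in (a) and (b) are killed by $G_{k,-1}$, and they are independent by \eqref{shift} and $Y_0p\ne0$. They therefore attain this bound.
\end{proof}

\subsection{Two Cases}

By \eqref{symb}, the function
$$\Phi=\Phi_1+K\dot p=w'+K\pi+(K+1)\kappa v$$
has order $\le0$, and Lemma~\ref{count}(b) applies to it. Applying $\partial$ gives
\begin{equation}\label{kap}
(K+1)\kappa=\Phi_v+\Phi_\zeta\,q .
\end{equation}

\emph{Case I: $\Phi_\zeta=0$}, which includes $K=1$. Then $\kappa$ and $\phi\triangleq w'+K\pi$ belong to $\cA_0$.

\emph{Case II: $\Phi_\zeta\ne0$}, so that $K\ge2$. Apply $\partial$ to \eqref{kap}, using $\partial q=2\kappa$:
$$0=\Phi_{vv}+2\Phi_{v\zeta}\,q+\Phi_{\zeta\zeta}\,q^2+\tfrac2{K+1}\Phi_\zeta(\Phi_v+\Phi_\zeta\,q).$$
This is a polynomial in $q$ with coefficients of order $\le0$. Since $Z_1q\ne0$, its coefficients vanish, so $\Phi_{\zeta\zeta}=0$ and $\Phi_{v\zeta}=-\Phi_\zeta^2/(K+1)$. Thus $\Phi_\zeta=(K+1)/\bar v$, where $\bar v=v-v_0$ for some $v_0\in\cA_0$. By \eqref{kap}, $\kappa$ has order $\le1$ and
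\begin{equation}\label{Zkap}
Z_1\kappa=(1-K)/\bar v .
\end{equation}

In both cases $w'=\Phi_1-v\kappa$ and $\pi=\dot p-v\kappa$ have order $\le1$. Hence $T\cA_0\subset\cA_1$.

\subsection{Reduction to a Contact Structure}

Let $f_3=[f_2,f_1]$ and $e=[f_0,f_2]$. From $Tx=f_1+pf_2$ and $Dx=f_0+wf_2$ we get
$$Sx=\mathbf s+(\pi-w')f_2,\qquad\mathbf s\triangleq[f_0,f_1]+p\,e+wf_3 .$$
Put $\cW=\cD+\langle\mathbf s\rangle$. This space is stable under $Z_1$ and $\partial$ acting on components. Evaluating \eqref{mu} on $x$ gives
$$\kappa\,e+(2w'-\pi)f_3+[f_1+pf_2,\mathbf s]\in\cW,$$
where the bracket is taken in $x$ with $p$ and $w$ frozen. Applying $Z_1$, we obtain
$$(Z_1\kappa)(e-vf_3)-(2K+1)f_3\in\cW .$$
In Case I this gives $f_3\in\cW$. In Case II, multiplying by $\bar v$ and applying $\partial$ gives $-(K+2)f_3\in\cW$. Now $G_{K+2,K+1}$ is the preimage of $\cW$, and $Bx\in\cD+\langle f_3\rangle$. So $B\in G_{K+2,K+1}$ in both cases, and Lemma~\ref{contact} shows that $n'=3$.

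Thus $\cD$ is the kernel of a contact form $\omega$, and $\omega(\dot x)$ is a function of $x$. If this function is nonzero, divide $\omega$ by it. By Darboux's theorem we may then assume that the coordinates $x$ were chosen from the start so that
$$\dot x_3=x_2\dot x_1+\ee,\qquad\ee\in\{0,1\}.$$
Then $x_3'=x_2$ and $Sx_3=w\ne0$. Define $\theta$ by $Sx_2=\pi-w'=w\theta$. Relation \eqref{mu} reads $Sh'=(T-\mu)Sh$. Taking $h=x_3,x_2,p$ in turn gives $\mu=w'/w-\theta$ and
\begin{align}
D\kappa-\pi'=Sp&=w(\theta'+\theta^2),\label{E1}\\
S\kappa&=w(\theta''+3\theta\theta'+\theta^3).\label{E2}
\end{align}
Below, $\simeq$ denotes equality up to a function of order $\le1$.

\subsection{Case II is Impossible}

Let $y=-(w'+v_0\kappa)=\bar v\kappa-\Phi_1$. By \eqref{symb} and \eqref{Zkap}, $y\in\cA_1$ and $Z_1y=1$. Likewise $Z_1(\pi+v_0\kappa)=Z_1(\dot p-\bar v\kappa)=K$. Hence, modulo $\cA_0$,
$$\pi+v_0\kappa\equiv Ky,\qquad w\theta\equiv(K+1)y .$$
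Rewrite \eqref{zeta} as $\zeta=\zeta_0+\zeta_1\bar v+\kappa\bar v^2$, with $\zeta_0,\zeta_1\in\cA_1$. Here $\zeta_1=w'+\pi+2v_0\kappa\equiv(K-1)y$ modulo $\cA_0$. Since $Z_1\zeta=0$, it follows that $\zeta_0\in\cA_0$. Therefore \eqref{E1} and \eqref{Phis} become
$$\bar v\kappa'+(2K+1)y'\simeq\dot\kappa,\qquad\bar v\kappa'+(K-1)y'\simeq\Phi_2/\bar v .$$
So $y'$ and $\kappa'$ belong to $\cA_2$, and so does $y^*=Dy+v_0y'=\dot y-\bar vy'$. Solving this linear system with \eqref{symb} and \eqref{Zkap} gives
$$Z_2y^*=\frac{K+1}2,\qquad Z_2y'=-\frac{K-1}{2\bar v},\qquad Z_2\kappa'=\frac{(K-1)(2K-1)}{2\bar v^2}.$$
By Lemma~\ref{count}(a), the ten functions $x_1,x_2,x_3,p,w,y,\kappa,y^*,y',\kappa'$ of $\cA_2$ are dependent. Their differentials thus satisfy a nontrivial linear relation, whose coefficients can be taken to be functions of these ten, and hence in $\cA$. Evaluate the relation on $Z_2$, then on $Z_1$, then on $Z_0$. As $v$ is transcendental over $\cA$, the coefficients of $dy^*,dy',d\kappa'$ vanish, then those of $dy,d\kappa$, then those of $dp,dw$. What remains is a relation among the $dx_i$, a contradiction.

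\subsection{Case I is Impossible}

Here $Z_1\pi=1$, so $\pi$ is transcendental over $\cA_0$. Let $O_j$ stand for a polynomial in $\pi$ of degree $\le j$ over $\cA_0$. We have
$$w'=-K\pi+\phi,\qquad w\theta=(K+1)\pi-\phi .$$
The function $\chi=\dot w-vw'$ has order $\le1$, with $Z_1\chi=(K-1)v$. For $h\in\cA_0$ we have $h'=O_1$ and $Dh=h_w\chi+O_1$. So \eqref{E1} reads
\begin{equation}\label{piprime}
(K+2)\pi'=\kappa_w\chi-(K+1)(2K+1)\pi^2/w+O_1 .
\end{equation}
In particular $\pi'$, $w''$ and $\theta'$ have order $\le1$.

\emph{Step 1: $\kappa_w=0$.} The function $\chi'$ has order $\le2$, and $Z_2\chi'=\binom K2$. For $K\ge2$, this holds because $\Phi_2\simeq\chi'$ by \eqref{zeta} and \eqref{Phis}. For $K=1$, it holds because $\chi\in\cA_0$. By \eqref{piprime}, the right side of \eqref{E2} is $\simeq\frac{K+1}{K+2}\kappa_w\chi'$. Its left side is $\simeq\kappa_wSw=\kappa_w(Dw'-\chi')$, and $Z_2Dw'=Z_1w'=-K$. Applying $Z_2$, we find
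$$-\kappa_w\Big(K+\binom K2\Big)=\kappa_w\,\frac{K+1}{K+2}\binom K2,$$
so $\kappa_w=0$.

\emph{Step 2: $K=1$.} Now $T$ preserves $\cR=\cA_0[\pi]$ and raises degrees by at most one. With $\varrho=\pi/w$,
$$\varrho'=-\gamma\varrho^2+O_1,\qquad\gamma=\frac{K^2+K+1}{K+2},\qquad\theta=(K+1)\varrho+O_0 .$$
The left side of \eqref{E2} is $O_2$. On the right side, the coefficient of $w\varrho^3$ is
$$(K+1)(K+1-\gamma)(K+1-2\gamma)=\frac{(K+1)(2K+1)K(1-K)}{(K+2)^2}.$$
It must vanish, so $K=1$.

\emph{Step 3: contradiction.} With $K=1$ we have
$$\varrho'=-\varrho^2+O_1,\qquad\mu=-3\varrho+O_0,\qquad w''=P(x,p,w,w'),$$
where $P$ is a polynomial in $w'$ over $\cA_0$ with leading term $2w'^2/w$. The ring $\cR$ contains $\chi$, $Dx$, $Dp$, $Sx$ and $Sp$. We compute modulo $\cR$.

Let $\xi=Sw$, so that $\xi\equiv Dw'$ and $Z_2\xi=-1$. On the one hand, $Sw'=Dw''-T(Dw')\equiv P_{w'}\xi-\xi'$. On the other hand, $Sw'=\xi'-\mu\xi$. Hence
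$$Sw'\equiv\lambda\xi,\qquad\xi'\equiv(\lambda+\mu)\xi,\qquad\lambda\triangleq\tfrac12(P_{w'}-\mu)=-\tfrac12\varrho+O_0 .$$
We can now compute $Sw''$ in two ways:
\begin{align*}
Sw''&=(T-\mu)Sw'\equiv(\lambda'+\lambda^2)\,\xi=\big(\tfrac34\varrho^2+O_1\big)\xi,\\
Sw''&=SP\equiv(P_w+\lambda P_{w'})\,\xi=\big(-2\varrho^2+2\varrho^2+O_1\big)\xi .
\end{align*}
Thus $(\frac34\varrho^2+O_1)\xi\in\cR$. Applying $Z_2$ gives $\frac34\varrho^2+O_1=0$, which is absurd. This completes the proof of Lemma~\ref{Kzero}. \qed
\end{appendices}

\end{document}
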